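# The Price of Learning a Cooling Schedule in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*Simulated annealing* is a local search method whose success depends on its *cooling schedule*. Blum, Dan and Seddighin proposed learning the schedule from sample instances, and introduced the *monotone stationary graph* to study the running time of the learner. Their polynomial time algorithm for the general model lengthens the schedule by a logarithmic factor, and it needs the promise that one schedule is perfect for all instances. We ask: "*How much longer than the best schedule must an efficiently computed schedule be, and how much more often must it fail?*"

We determine this tradeoff, including its leading constant. Suppose that there are $N$ temperatures and that the best schedule of length $m$ fails with probability $\phi$. For fixed $\beta>1$, the smallest failure probability that a polynomial time algorithm can guarantee with $\beta m\ln N$ steps is
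$$\min\Big\{1,\ \frac{\beta}{\beta-1}\,\phi\Big\}\pm o(1),$$
unless $\mathsf P=\mathsf{NP}$. For $\beta<1$, no constant success probability can be guaranteed even if $\phi=0$. In particular, a fixed additive error $\epsilon$ costs a factor of exactly $(1\pm o(1))(\ln N)/\epsilon$ in length. Under the exponential time hypothesis (ETH), error zero costs an almost polynomial factor. Under its strong form (SETH), the exponent of the known exact algorithm is optimal up to an additive constant.

## 1 Introduction

This paper is about the limits of efficient methods for tuning simulated annealing (SA) [12]. An SA algorithm walks on a graph of candidate solutions and sometimes accepts a move that makes the solution worse. A temperature controls how often this happens, and the sequence of temperatures is the cooling schedule. The choice of schedule can make the difference between polynomial and exponential running time [22], and on some problems every schedule does badly [3].

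Blum, Dan and Seddighin [1] treat this choice as a learning problem in the framework of Gupta and Roughgarden [9]. They prove that $\tilde O(\sqrt m)$ samples, and a set of $\tilde O(\sqrt m)$ temperatures, suffice to learn a nearly optimal schedule of length $m$. They then consider the running time of the learner, which they call the *simulation complexity*. For this purpose they summarize each instance by a small graph that records how long SA takes to move from one stationary distribution to another.

In the general version of their model, called *separate paths*, they give two algorithms for $n$ instances and $N$ temperatures. The first is exact and takes time $\tilde O(mN^{n+1})$. The second takes polynomial time and returns a schedule of expected length $O(m\log(nN))$, provided that some schedule of length $m$ takes every instance to its best stationary distribution. They give no polynomial time guarantee without this promise and no computational lower bound. We know of no later work that supplies either. We supply both, and the two bounds match.

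### 1.1 The Learning Problem

We use the model of [1, Section 5]. Fix temperatures $d_1>\dots>d_N$. An instance $I$ is a *monotone stationary graph* on nodes $v_0,\dots,v_N$. Node $v_0$ stands for the initial distribution, and $v_j$ stands for the stationary distribution at temperature $d_j$. The instance specifies:

- a length $r_I(i,j)\in\{1,2,\dots\}\cup\{\infty\}$ for all $i<j$, which is non-increasing in $i$;
- scores $0\le s_I(0)\le\dots\le s_I(N)\le 1$.

The length is the number of steps at temperature $d_j$ needed to get from $v_i$ to $v_j$. The score is the probability of success at a node.

Temperatures never increase, so a schedule is a vector $x\in\mathbb Z_{\ge0}^N$ in which $x_j$ counts the steps at $d_j$. Its length is $|x|=\sum_j x_j$. It can use the edge $(v_i,v_j)$ if $x_j\ge r_I(i,j)$. Its score on $I$ is $s_I(p)$, where $v_p$ is the last node reachable from $v_0$ by usable edges.

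Given $m$ and a list of $n$ instances, let $\mathsf{fail}(x)$ be one minus the average score of $x$, and let
$$\mathsf{fail}^*=\min_{|x|\le m}\mathsf{fail}(x).$$
A schedule is *$(\alpha,\epsilon)$-approximate* if $|x|\le\alpha m$ and $\mathsf{fail}(x)\le\mathsf{fail}^*+\epsilon$. The input is *all-satisfied* if some schedule of length at most $m$ reaches $v_N$ in every instance.

In [1] the learner must first recover the graphs by simulation. We give it the graphs, which only strengthens a lower bound. Since one can sample from an explicit list, our NP-hardness results also apply to randomized learners with sample access, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. All of our results concern this model, and their accuracy parameters are fixed constants.

### 1.2 Our Results and Techniques

Our main result is the following lower bound.

**Theorem 2.5** [restated informally]. *Suppose that some schedule of length $m$ has average score $c$. With slightly fewer than $m(\ln N)/c$ steps, it is NP-hard to obtain any positive constant score.*

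**Step 1: Multiplying two gaps.** We first study a covering problem in which clauses come in groups, and a group counts only if all of its clauses are hit. The standard reduction from Label Cover to set cover [14, 6, 16, 5] gives a gap of $\ln N$. We need a further factor of $1/c$.

To get it, we give each group a random *filter* that keeps a $c$ fraction of the labels. The correct label survives with probability $c$, and then it satisfies the entire group. A solution made of many inconsistent labels loses all but a $c$ fraction of them in almost every group. It must therefore buy $1/c$ times as many.

Filters alone are not enough, because a solution could spend its whole budget on a $c$ fraction of the Label Cover instance. We prevent this by selling labels only for tuples of unrelated vertices. Almost every group then sees some poorly funded tuples, however the budget is distributed. Padding questions in this way is familiar from parallel repetition [7, 17].

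**Step 2: From clauses to temperatures.** A monotone stationary graph can test a conjunction of clauses if they occupy disjoint ranges of temperatures. The clauses in one of our groups overlap heavily. We therefore make many copies of the variables, and let an instance test one pseudorandom clause of its group in each copy. The number of copies is linear in the size of a group, which preserves the constant in front of $\ln N$.

**Step 3: A matching algorithm.** We solve a linear program, scale it by $\beta$, and keep the requirements that become fully covered. This scaling, with its factor $\beta/(\beta-1)$, comes from work on chance-constrained covering by Swamy [21] and by Xie and Ahmed [23]. Our lower bound shows that it cannot be improved for cooling schedules, and that its cost multiplies with the cost of rounding.

What remains is to cover $n$ lines by sets that form an interval on each line. An $O(\log n)$ rounding for such problems follows from quasi-uniform sampling; see Chekuri and Inamdar [2]. We need leading constant one, and obtain it by sampling and then repairing each line. Raman, Sarkar and Yadav [20] get a bound of the same form by rounding and repair for the related problem of hitting segments with points.

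**Theorem 3.4** [restated informally]. *In polynomial time one can find a schedule of length $(1+o(1))\beta m\ln\min\{n,N\}$ whose failure probability is at most $\frac{\beta}{\beta-1}\mathsf{fail}^*+o(1)$.*

Finally, Section 4 shows what happens if we allow no error, or no extra steps. The table summarizes the results for separate paths.

| Task | Algorithm in [1] | Our algorithm | Our lower bound |
|---|---|---|---|
| All-satisfied, error $0$ | $\alpha=O(\log nN)$ | $\alpha=\ln n+\ln\ln n+9$ | $(1-o(1))\ln N$, even with error $0.99$ |
| No promise, error $\epsilon$ | none | $\alpha=(1+o(1))\frac{\ln\min\{n,N\}}{\epsilon}$ | $(1-o(1))\frac{\ln N}{\epsilon}$ |
| No promise, error $0$ | $\alpha=N$ | | $N^{1/(\log\log N)^{O(1)}}$ (ETH) |
| Exact solution | time $\tilde O(mN^{n+1})$ | | time $(m+N)^{n-1-o(1)}$ (SETH) |

The first two lower bounds assume $\mathsf P\ne\mathsf{NP}$. Under randomized reductions they hold even when $n$ and $N$ are both $\Theta(\sqrt m)$, which is the regime arising in [1].

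## 2 Lower Bound

We first prove hardness for groups of clauses and then turn the groups into monotone stationary graphs.

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 2.1** (Dinur and Steurer [5, Corollary 1.4], building on [18]). *Given a Label Cover instance of size $\nu$, with $|E|,|\Sigma|\le\nu$, it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-3}$.*

The result in [5] holds with any constant in place of $3$. Edge weights, which [5] permits, can be removed by replacing an edge of normalized weight $\omega$ with $\lfloor 2|E|\omega\rfloor$ copies. This at most doubles the size and the value. Throughout this section $\nu$ is large, and $o(1)$ refers to $\nu\to\infty$ with all constants fixed.

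We also need the anti-universal sets of Naor, Schulman and Srinivasan [19]. A proof of the version we use is in Appendix A.

**Observation 2.2.** *Fix $D\ge2$. Given $k$ and an alphabet $\Sigma$ with $|\Sigma|\le\nu$, one can construct in time $2^{O(k)}\mathsf{poly}(\nu)$ a family $Y$ of maps $\Sigma\to[D]$ such that*
$$|Y|\le \nu^2\Big(\frac{D}{D-1}\Big)^k2^{o(k)}$$
*and the following holds. For every $A\subseteq\Sigma$ with $|A|\le k$ and every $f:A\to[D]$, some $y\in Y$ has $y(a)\ne f(a)$ for all $a\in A$.*

A *clause* over a set $X$ of variables is a subset of $X$, and a *group* is a nonempty list of clauses. A set $S\subseteq X$ *satisfies* a group if it intersects every clause in the group.

**Lemma 2.3.** *Fix rationals $0<c\le1$ and $0<\eta<1/10$. From a Label Cover instance one can construct in polynomial time a set $X$, integers $\mu$ and $M$, and a list of groups with at most $M$ clauses each, such that:*

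1. *If the value is $1$, some set of $\mu$ variables satisfies at least a $c$ fraction of the groups.*
2. *If the value is at most $(\ln\nu)^{-3}$, every set of at most $(1-4\eta)\,\mu\ln(M|X|)/c$ variables satisfies at most an $\eta$ fraction of the groups.*

**Proof.** Let $D=1+\lceil1/\eta\rceil$, $t=\lceil8/\eta^2\rceil$ and $k=\lceil K\ln\nu\rceil$, where the constant $K$ is chosen below.

*Variables.* A *tuple* is an element $w\in E^t$. We write $w_j\in U$ for the left endpoint of its $j$th edge. The edges serve only to weight the vertices by degree. Set
$$X=E^t\times\Sigma^t,\qquad \mu=|E|^t.$$

*Ports.* A *port at $v\in V$* is a triple $P=(w,j,e)$, where $w$ is a tuple, $j\in[t]$, and $e$ is any edge from $w_j$ to $v$. This port *reads* the variable $(w,\lambda)$ as the symbol $\pi_e(\lambda_j)$, when that is defined. It does not read variables of other tuples.

To draw a random port, choose $w$ and $j$ uniformly, and then choose a fresh uniform edge $e$ at $w_j$. The edge $e$ is then uniform in $E$. A *random port at $v$* is a random port conditioned on its right endpoint being $v$. A *random $v$* always means the right endpoint of a uniform edge.

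*Filters.* Identify $\Sigma$ with a subset of $\mathbb F_q$ for a prime $q\in[\nu,2\nu]$. Each pair $(\xi,\zeta)\in\mathbb F_q^2$ gives a filter
$$H=\{a\in\Sigma:\ (\xi a+\zeta)\bmod q<\lceil cq\rceil\}.$$
For a random filter, the events $a\in H$ are pairwise independent. Each has probability $c'=\lceil cq\rceil/q\in[c,c+1/\nu]$.

*Groups.* Take $Y$ from Observation 2.2. There is one group for every pair of an edge and a filter. Let $v$ be the right endpoint of the edge and $H$ the filter. For every sequence $P_1,\dots,P_D$ of ports at $v$ and every $y\in Y$, the group contains the clause
$$C(P_1,\dots,P_D;y)=\bigcup_{i=1}^D\{\text{variables that $P_i$ reads as some $a\in H$ with $y(a)=i$}\}.\tag{1}$$

There are at most $t\nu^{t+1}$ ports, so we set $M=(t\nu^{t+1})^D|Y|$. We have $|X|\le\nu^{2t}$ and $\ln\frac D{D-1}\le\frac1{D-1}\le\frac{1+\eta}{D}$. Hence, for a large enough constant $K$,
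$$\ln(M|X|)\le(1+\eta)\frac kD+o(k)+O(tD\ln\nu)\le(1+2\eta)\frac kD.\tag{2}$$
The construction takes polynomial time because $k=O(\ln\nu)$.

**Part 1.** Let $\sigma$ satisfy every edge. For each tuple $w$, choose the variable $(w,(\sigma(w_1),\dots,\sigma(w_t)))$. Every port at $v$ reads a chosen variable as $\sigma(v)$. If $\sigma(v)\in H$, then clause (1) is hit in its part $i=y(\sigma(v))$. So at least a $c'\ge c$ fraction of the groups is satisfied.

**Part 2.** Let $S$ be a set within the stated size bound, and let $S_w$ be its variables with tuple $w$. Put
$$L=\frac{(1-\eta)k}{cD}.$$
By (2) and the inequality $(1-4\eta)(1+2\eta)\le(1-\eta)^2$, the average of $|S_w|$ is at most $(1-\eta)L$. Call a tuple $w$, and each of its ports, *light* if $|S_w|\le L$. By Markov's inequality, the fraction $\theta$ of light tuples is at least $\eta$. For a port $P$, let $R(P)$ be the set of symbols that it reads from variables in $S$.

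*Most vertices have many light ports.* Let $\theta_v$ be the probability that a random port at $v$ is light. Let $F(w)$ indicate that $w$ is light, and put $F_j(u)=\mathbb E[F(w)\mid w_j=u]$.

The vertices $w_1,\dots,w_t$ are independent. So the functions $F_j(w_j)-\theta$ are the projections of $F-\theta$ onto mutually orthogonal subspaces, and
$$\sum_{j=1}^t\mathbb E\,(F_j(w_j)-\theta)^2\le\operatorname{Var}F\le\theta.$$
Given $j$ and $w_j$, the right endpoint of a random port is independent of $w$. Thus $\theta_v=\mathbb E[F_j(w_j)\mid v]$, and Jensen's inequality gives $\mathbb E(\theta_v-\theta)^2\le\theta/t$. By Chebyshev's inequality,
$$\Pr_v[\theta_v<\eta/2]\le\frac{4}{t\theta}\le\frac\eta2.\tag{3}$$

*Light ports rarely agree.* Say that ports $P$ and $P'$ *collide* if both are light and $R(P)\cap R(P')\neq\emptyset$. Let $\chi_v$ be the probability that two independent random ports at $v$ collide. Define a random labeling, with independent choices at all vertices, as follows.

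- Each $u\in U$ draws $(w,j)$ conditioned on $w_j=u$. It then draws a uniform $(w,\lambda)\in S_w$ and takes the label $\lambda_j$.
- Each $v\in V$ draws a random port $P'$ at $v$ and takes a uniform label from $R(P')$.

A vertex whose set is empty takes an arbitrary label.

For a uniform edge $e=(u,v)$, the ports $(w,j,e)$ and $P'$ are, given $v$, independent random ports at $v$. If they collide, then $e$ is satisfied with probability at least $L^{-2}$. Therefore
$$\mathbb E_v\,\chi_v\le L^2(\ln\nu)^{-3}=o(1).\tag{4}$$

By (3), (4) and Markov's inequality, with probability at least $1-\eta/2-o(1)$ a random $v$ has both $\theta_v\ge\eta/2$ and $D^2\chi_v<(\eta/2)^D$. Fix such a $v$. With positive probability, $D$ independent random ports at $v$ are all light and no two collide. So there are light ports $P_1,\dots,P_D$ at $v$ whose sets $R(P_i)$ are pairwise disjoint. We fix them before choosing the filter.

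*Few symbols pass the filter.* The union $R$ of these sets has at most $DL=(1-\eta)k/c$ symbols. For a random filter, $|R\cap H|$ has mean at most $(1-\eta/2)k$ and variance at most $k$. Hence
$$\Pr_H\big[|R\cap H|>k\big]\le\frac4{\eta^2k}=o(1).$$

Suppose that $|R\cap H|\le k$. For $a\in R\cap H$, let $f(a)$ be the unique $i$ with $a\in R(P_i)$. Observation 2.2 gives $y\in Y$ that differs from $f$ everywhere on $R\cap H$. Then $S$ misses the clause $C(P_1,\dots,P_D;y)$.

In total, $S$ satisfies at most an $\eta/2+o(1)\le\eta$ fraction of the groups. ∎

We now describe the graphs that test clauses. Split $\{1,\dots,N-1\}$ into consecutive nonempty blocks $X_1,\dots,X_B$, and choose subsets $C_b\subseteq X_b$. Put $X_0=\{0\}$ and $X_{B+1}=C_{B+1}=\{N\}$. The instance $I(C_1,\dots,C_B)$ has, for $i<j$,
$$r(i,j)=\begin{cases}1&\text{if } j\in C_b\text{ and } i\in X_{b-1}\cup X_b\text{ for some } b,\\ \infty&\text{otherwise.}\end{cases}$$
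Its score is $1$ at $v_N$ and $0$ elsewhere. The next observation is proved in Appendix A.

**Observation 2.4.** *The instance $I(C_1,\dots,C_B)$ is a monotone stationary graph. A schedule reaches $v_N$ in it if and only if the support of the schedule contains $N$ and intersects each of $C_1,\dots,C_B$.*

**Theorem 2.5.** *Fix rationals $0<\gamma<c\le1$. Given $m$ and a list of monotone stationary graphs, it is NP-hard to distinguish the following cases.*

- *Yes: some schedule of length $m$ has average score at least $c$.*
- *No: every schedule of length at most $(1-\gamma)\,m(\ln N)/c$ has average score at most $\gamma$.*

**Proof.** Apply Lemma 2.3 with $\eta=\gamma/12$. Let $\kappa=\lceil2/\eta^2\rceil$ and choose a prime $B\in[\kappa M,2\kappa M]$. Repeat the clauses of each group $g$ cyclically to form a list $C_{g,0},\dots,C_{g,B-1}$. Each clause occurs at least $\kappa$ times in this list.

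The temperatures consist of $B$ blocks, each a copy of $X$, followed by one last temperature. Thus $N=B|X|+1$, and we set $m=B\mu+1$. For every group $g$ and every $(\xi,\zeta)\in\mathbb F_B^2$, we create the instance of Observation 2.4 whose clause in block $b$ is $C_{g,(\xi b+\zeta)\bmod B}$. This takes polynomial time.

Suppose that the Label Cover value is $1$. In every block, spend one step on each of the $\mu$ variables from part 1 of the lemma. Spend one more step at $d_N$. This schedule has length $m$ and succeeds on all instances of every satisfied group.

Now suppose that the value is at most $(\ln\nu)^{-3}$, and let $|x|\le(1-\gamma)m(\ln N)/c$. We have $\ln N=\ln(M|X|)+O(1)$ and $m=(1+o(1))B\mu$, so
$$|x|\le(1-\eta)B\cdot(1-4\eta)\,\mu\ln(M|X|)/c.$$
Let $S_b\subseteq X$ be the support of $x$ in block $b$. Call the block *cheap* if $S_b$ obeys the size bound in part 2 of the lemma. At least $\eta B$ blocks are cheap, and each of them satisfies at most an $\eta$ fraction of the groups. So at most a $2\eta$ fraction of the groups is satisfied by half or more of the cheap blocks.

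Let $g$ be any other group. In at least $\eta B/2$ blocks, $S_b$ misses some clause of $g$. For uniform $(\xi,\zeta)$, let $Z$ count the blocks $b$ in which $S_b$ misses the clause tested there. The indices $\xi b+\zeta$ are uniform and pairwise independent. Hence
$$\mathbb EZ\ge\frac{\eta B}{2}\cdot\frac\kappa B\ge\frac1\eta,\qquad \Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}\le\eta.$$
An instance succeeds only if $Z=0$. The average score is therefore at most $3\eta\le\gamma$. ∎

**Corollary 2.6.** *The following hold for every fixed $0<\gamma<1$.*

1. *For fixed rationals $\beta>1$ and $0<\phi\le1-1/\beta$, it is NP-hard, given that $\mathsf{fail}^*\le\phi$, to find $x$ with $|x|\le\beta m\ln N$ and $\mathsf{fail}(x)\le\frac{\beta}{\beta-1}\phi-\gamma$.*
2. *For fixed $0<\epsilon<1$, it is NP-hard to find a $\big((1-\gamma)(\ln N)/\epsilon,\ \epsilon\big)$-approximate schedule.*
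3. *On all-satisfied inputs, it is NP-hard to find a $\big((1-\gamma)\ln N,\ 1-\gamma\big)$-approximate schedule.*

**Proof.** In each part we apply Theorem 2.5 with a sufficiently small rational $\delta$ in place of $\gamma$.

For part 1, take $c=(1-\delta)/\beta$ and $\rho=\phi/(1-c)\le1$. Duplicate the hard instances and add easy ones, so that the hard instances form a $\rho$ fraction of the list. An easy instance has the same scores as the hard ones, and all its edges into $v_N$ have length $1$. The schedule from the Yes case succeeds on every easy instance, so $\mathsf{fail}^*\le\rho(1-c)=\phi$. In the No case, every schedule of length at most $\beta m\ln N$ fails with probability at least $\rho(1-\delta)$. This tends to $\frac\beta{\beta-1}\phi$ as $\delta\to0$.

For part 2, take $c=\epsilon+\delta'\le 1$ rational, with $\delta<\delta'\le2\delta$. In the Yes case, an approximate schedule has score more than $\delta$ and length at most $(1-\delta)m(\ln N)/c$. No such schedule exists in the No case.

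For part 3, take $c=1$ and $\delta<\gamma$. ∎

For $\phi>1-1/\beta$, the hard inputs for $\phi=1-1/\beta$ still satisfy $\mathsf{fail}^*\le\phi$. So part 1 gives the whole curve stated in the abstract.

To recover a graph by simulation, [1] makes two extra assumptions, which are (a) and (b) below. The lower bound survives both.

**Corollary 2.7.** *Theorem 2.5 and Corollary 2.6 remain true for inputs in which*

- *(a) each instance has a path of length at most $m$ from $v_0$ to $v_N$;*
- *(b) consecutive scores differ by $\Omega(1/N)$;*
- *(c) $m=\Theta(N^2)$.*

*Under randomized reductions, one may also require $n=\Theta(N)$.*

**Proof.** Start from the construction in Theorem 2.5 with a much smaller constant $\delta$ in place of $\gamma$. If $c<1$, also replace $c$ by $c+\delta$. The number $G$ of groups lies between $\nu^2$ and $4\nu^3$. So $G\le N$ and $\ln N=o(G)$.

For (a), insert one new temperature per group just before the last temperature. In an instance of group $g$, all edges into the new node of $g$ have length $m-1$, and edges into the other new nodes are infinite. Edges from new nodes to the last node have length $1$. This preserves monotonicity and at most doubles $N$. A schedule of length $O(m\ln N)$ can pay for only $O(\ln N)$ of these shortcuts, so its average score rises by $o(1)$.

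For (b), set $s(i)=\delta i/N$ for $i<N$. This raises any score by at most $\delta$.

For (c), note that $m\le N$. Multiply $m$ and all lengths by $\tau=\lceil N^2/m\rceil$. A schedule $x$ now behaves as $\lfloor x/\tau\rfloor$ did before.

Finally, all finite edges into a given node have the same length, in all instances. So schedules have at most $2^N$ distinct behaviors. By Hoeffding's inequality and a union bound, a sample of $\lceil N/\delta^2\rceil$ instances preserves every average score to within $\delta$, with probability $1-o(1)$. It preserves an average score of $1$ exactly.

For small $\delta$, these changes leave the gap required by Theorem 2.5. Corollary 2.6 follows as before. ∎

## 3 Matching Upper Bound

In this section we show that the bounds of Corollary 2.6 are attained. The proof has two parts: a linear program selects a target node for each instance, and a rounding procedure reaches the targets. We assume $n,N\ge3$.

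A *run* $e=(j,\ell)$ consists of $\ell$ steps at temperature $d_j$, and its cost is $\ell(e)=\ell$. A schedule *contains* this run if $x_j\ge\ell$. The run *covers position $i\in[N]$* of instance $I$ if $i\le j$ and $r_I(i-1,j)\le\ell$. The following is the crossing edge criterion of [1, Section 7.2], stated for prefixes. Its proof is in Appendix B.

**Observation 3.1.** *The positions of $I$ covered by a run form an interval. A schedule reaches $v_p$ or a later node of $I$ if and only if the runs it contains cover the positions $1,\dots,p$.*

We keep only the runs $(j,\ell)$ for which $\ell\le m$ is the length of an edge into $v_j$ in some instance. There are at most $nN^2$ of them. A set of runs gives a schedule of length at most its total cost, by taking the longest run at each temperature.

**Lemma 3.2.** *For rational $\beta>1$, one can compute in polynomial time targets $p_I\in\{0,\dots,N\}$ and weights $z_e\ge0$ such that:*

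1. *$\sum_e\ell(e)z_e\le\beta m$;*
2. *each position $i\le p_I$ of each instance $I$ is covered by runs of total weight at least $1$;*
3. *$\frac1n\sum_I(1-s_I(p_I))\le\min\big\{\frac\beta{\beta-1}\mathsf{fail}^*,\ \mathsf{fail}^*+\frac1\beta\big\}$.*

*On all-satisfied inputs, parts 1 and 2 can be achieved with $\beta=1$ and all $p_I=N$.*

**Proof.** Solve the linear program
$$\begin{aligned}
\text{minimize}\quad&\frac1n\sum_I\Big[1-s_I(N)+\sum_{i=1}^N\big(s_I(i)-s_I(i-1)\big)(1-y_{I,i})\Big]\\
\text{subject to}\quad&\sum_e\ell(e)\hat z_e\le m,\qquad \hat z\ge0,\\
&\sum_{e\text{ covers position }i\text{ of }I}\hat z_e\ge y_{I,i}\qquad\text{for all }I,i,\\
&1\ge y_{I,1}\ge\dots\ge y_{I,N}\ge0\qquad\text{for all }I.
\end{aligned}$$
An optimal schedule gives a feasible solution of value $\mathsf{fail}^*$. Indeed, put weight $1$ on the longest kept run that it contains at each temperature, and let $y_{I,i}$ indicate that it reaches $v_i$ or a later node.

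Take an optimal solution of the program. Set $z=\beta\hat z$, and let $p_I$ be the number of indices $i$ with $y_{I,i}\ge1/\beta$. Parts 1 and 2 are immediate.

For $i>p_I$ we have $1-y_{I,i}\ge1-1/\beta$. So the bracket for $I$ in the objective is at least $(1-1/\beta)(1-s_I(p_I))$. If $\Phi$ denotes the left side of part 3, this gives $(1-1/\beta)\Phi\le\mathsf{fail}^*$. Both bounds follow, since $\Phi\le1$.

On an all-satisfied input, the program is feasible with all $y_{I,i}=1$. We then take $z=\hat z$ from such a solution. ∎

Independent rounding with a union bound over all $nN$ positions would lose a factor of $\ln(nN)$. The next lemma lets us repair an instance cheaply, however many positions it has.

**Lemma 3.3.** *Suppose that intervals with costs $\ell(e)$ and weights $z_e$ cover each of $1,\dots,p$ with total weight at least $1$, and that $\sum_e\ell(e)z_e\le\Lambda$. For $0<\delta<1$, one can in polynomial time partition $\{1,\dots,p\}$ into segments $J$, and find a set $Q_J$ of intervals covering each $J$, such that:*

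1. *the intervals that contain all of $J$ have total weight at least $1-\delta$;*
2. *the costs of the sets $Q_J$ sum to at most $2\Lambda/\delta$.*

**Proof.** Intersect every interval with $[1,p]$, keeping its cost. Build the segments from left to right. If $a$ is the first unused position, let $J=[a,b]$, where $b\le p$ is as large as property 1 allows. The choice $b=a$ is always allowed.

The intervals containing $[a,b+1]$ have total weight less than $1-\delta$. This holds by maximality if $b<p$, and there are no such intervals if $b=p$. So for each $i\in J$, the intervals that contain $i$ but not $[a,b+1]$ have weight at least $\delta$. Each of these has an endpoint in $J$.

It follows that the intervals with an endpoint in $J$, with weights $z_e/\delta$, cover $J$ fractionally. The incidence matrix of points and intervals is totally unimodular, so we can find an integral cover $Q_J$ that costs no more. An interval has endpoints in at most two segments, which gives property 2. ∎

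**Theorem 3.4.** *For rational $\beta>1$, let $\Phi^*=\min\{\frac\beta{\beta-1}\mathsf{fail}^*,\ \mathsf{fail}^*+\frac1\beta\}$. Each of the following can be computed in deterministic polynomial time:*

1. *a schedule of length at most $\beta m(\ln n+\ln\ln n+9)$ with failure probability at most $\Phi^*$;*
2. *a schedule of length at most $\beta m(\ln N+2\ln\ln N+O(1))$ with failure probability at most $\Phi^*+O(1/\ln N)$.*

*On all-satisfied inputs, both statements hold with $\beta=1$ and $\Phi^*=\mathsf{fail}^*$.*

**Proof.** Take $z$ and the targets from Lemma 3.2, and put $\Lambda=\beta m$. In both parts we pick each run independently with probability $\min\{1,\lambda z_e\}$, for a suitable $\lambda$. The expected cost is at most $\lambda\Lambda$. A set of runs of total weight $\omega$ is missed entirely with probability at most $\exp(-\lambda\omega)$.

For part 1, let $\lambda=\lceil\ln n+\ln\ln n\rceil$. For each instance $I$, apply Lemma 3.3 to the positions $1,\dots,p_I$ with $\delta=1/\lambda$. Whenever no picked run covers all of a segment $J$, add $Q_J$. Each segment needs this repair with probability at most $\exp(1-\lambda)$. Afterwards every instance reaches its target or a later node. The expected total cost is at most
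$$\lambda\Lambda+n\exp(1-\lambda)\cdot2\lambda\Lambda\le(\ln n+\ln\ln n+9)\Lambda,$$
because $n\lambda\exp(-\lambda)\le1+\frac{\ln\ln n}{\ln n}<1.4$.

For part 2, let $\lambda=\lceil\ln N+2\ln\ln N\rceil$ and make no repairs. Let $Z$ count the uncovered pairs $(I,i)$ with $i\le p_I$. Then
$$\mathbb E\Big[\text{cost}+\lambda^2\Lambda\frac Zn\Big]\le\lambda\Lambda+\lambda^2\Lambda N\exp(-\lambda)=(\lambda+O(1))\Lambda.$$
An outcome that meets this bound has the required length and has $Z/n=O(1/\lambda)$. So only an $O(1/\ln N)$ fraction of the instances fall short of their targets.

In each part, the random quantity is a linear term plus polynomially many weighted indicators that a given set of runs is missed. Its conditional expectations are computable in polynomial time. Fixing the choices one at a time therefore makes the algorithm deterministic. ∎

Taking $1/\beta=\epsilon$ in part 1, or $1/\beta=\epsilon-O(1/\ln N)$ in part 2, gives a $\big((1+o(1))\ln\min\{n,N\}/\epsilon,\ \epsilon\big)$-approximation.

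For fixed $\beta$, part 2 also gives a learner for an unknown distribution over instances. Its length bound $m'$ does not depend on $n$, and there are at most $(m'+1)^N$ schedules within that bound. By Hoeffding's inequality, $O(N\ln^2N\ln m')$ samples estimate all of their scores to within $1/\ln N$ with high probability.

## 4 Computing the Optimal Cooling Schedule

Theorem 3.4 gives up something in both score and length. We now show that both relaxations are needed, assuming ETH and SETH [10, 11].

### 4.1 No Loss in Score

On all-satisfied inputs, a logarithmic factor in length is enough for error zero. This is false without the promise. The connection between chance constraints and dense subgraphs is known [8], and Observation 2.4 transfers it to schedules.

We use a theorem of Manurangsi [15]. Assuming ETH, there is a constant $c_0$ such that no polynomial time algorithm, given a graph on $\nu$ vertices and an integer $k$, distinguishes these two cases:

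- the graph has a $k$-clique;
- every $k$ vertices span at most $\nu^{-1/(\log\log\nu)^{c_0}}\binom k2$ edges.

**Theorem 4.1.** *Assuming ETH, no polynomial time algorithm finds an $(\alpha,0)$-approximate schedule for $\alpha=N^{1/(\log\log N)^{c_0+1}}$.*

**Proof.** Number the vertices $1,\dots,\nu$, and set $N=\nu+1$ and $m=k+1$. For each edge $\{a,b\}$ with $a<b$, create the instance $I(\{a\},\{b\})$ with blocks $[1,a]$ and $[a+1,\nu]$. It succeeds exactly when $x_a$, $x_b$ and $x_N$ are all positive.

If there is a $k$-clique, the algorithm returns a schedule of length at most $2\alpha k$ that succeeds on at least $\binom k2$ instances. Conversely, any such schedule gives between $k$ and $2\alpha k$ vertices that span at least $\binom k2$ edges. A random $k$-subset of them keeps each edge with probability at least $k(k-1)/(2\alpha k)^2\ge1/(8\alpha^2)$. For large $\nu$, this excludes the second case. So the algorithm would distinguish the two cases. ∎

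### 4.2 No Extra Steps

The exact algorithm of [1] stores the current node of every instance. We show that essentially this much information is needed. As in other SETH lower bounds for dynamic programs [4, 13], we carry pieces of an assignment along parallel tracks.

**Theorem 4.2.** *Consider the problem of deciding whether an input is all-satisfied. Assuming SETH, it cannot be solved in time $O((m+N)^{n-1-\gamma})$ for any fixed $n\ge4$ and $\gamma>0$. Assuming ETH, it cannot be solved in time $f(n)(m+N)^{o(n)}$ for any function $f$.*

**Proof.** Take a CNF formula of bounded width with $\nu$ variables and $Q$ clauses. Split its variables into $h=n-1$ parts of size $\lceil\nu/h\rceil$, adding dummy variables if needed. Number the assignments of each part by $1,\dots,A$, where $A=2^{\lceil\nu/h\rceil}$.

The temperatures are indexed by triples $(q,g,a)$ in lexicographic order, where $0\le q\le Q+1$, $g\in[h]$ and $a\in[A]$. One last temperature follows them. We call $q$ the *layer*, and we set $m=h(Q+3)A+1$.

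For each part $g$ we create a *register* instance. It has the following edges for every $a\in[A]$.

| Edge | Length |
|---|---|
| $v_0\to(0,g,a)$ | $A+a$ |
| $(q-1,g,a)\to(q,g,a)$ for $1\le q\le Q$ | $A$ |
| $(Q,g,a)\to(Q+1,g,a)$ | $2A-a$ |
| $(Q+1,g,a)\to v_N$ | $1$ |

To make the instance monotone, each listed edge is also present, with the same length, from every node between its endpoints. All other lengths are infinite.

Consider a path from $v_0$ to $v_N$ in register $g$, and ignore its last edge. Its intermediate nodes have second coordinate $g$, and it visits all $Q+2$ layers. There are two cases.

- If it visits some layer twice, it has at least $Q+3$ edges. Each has length at least $A$ and the first is longer, so the total exceeds $(Q+3)A$.
- Otherwise it visits one node $(q,g,a_q)$ in each layer, and $a_0\ge a_1\ge\dots\ge a_{Q+1}$. The total is $(Q+3)A+a_0-a_{Q+1}$.

So the total is at least $(Q+3)A$, with equality exactly when the path visits each layer once and keeps the same value of $a$.

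Different registers share only the last temperature. Hence a schedule of length at most $m$ that succeeds on all registers selects one assignment $a^{(g)}$ for each part, and its support consists of $N$ and the triples $(q,g,a^{(g)})$. Conversely, every choice of assignments gives such a schedule.

The $n$th instance is $I(C_0,\dots,C_{Q+1})$, with the layers as blocks. The sets $C_0$ and $C_{Q+1}$ are whole layers. For $1\le q\le Q$, the set $C_q$ consists of the triples $(q,g,a)$ such that assignment $a$ of part $g$ satisfies clause $q$. By Observation 2.4, the input is all-satisfied if and only if the formula is satisfiable.

We have $m+N\le2^{\nu/h}\mathsf{poly}(\nu)$, and the input can be written down in time $2^{2\nu/h}\mathsf{poly}(\nu)$. For the first claim we may assume $\gamma\le1$, so that $h-\gamma\ge2$. An algorithm with exponent $h-\gamma$ then decides formulas of every fixed width in time $2^{(1-\gamma/h)\nu}\mathsf{poly}(\nu)$, contradicting SETH.

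An algorithm with exponent $o(n)$, applied with a large constant $n$, decides 3-SAT in time $O(2^{\delta\nu})$ for any desired $\delta>0$. This contradicts ETH. ∎

## A Omitted Proofs of Section 2

**Proof of Observation 2.2.** We follow the splitting method of [19]. Call a pair $(A,f)$ a *requirement*, and say that $y$ *meets* it if $y$ differs from $f$ everywhere on $A$. Let $g=\lceil\sqrt k\rceil$.

First consider requirements with $|A|\le g$ on the domain $\{0,\dots,k^2-1\}$. There are at most $F=(Dk^2+1)^g$ of them. A uniform map meets each with probability at least $(1-1/D)^g$. By conditional expectations, we can find a map that meets at least this fraction of any list of them. Repeating on the unmet requirements gives a family $Y_0$ that meets all of them, with
$$|Y_0|\le3\Big(\frac D{D-1}\Big)^g\ln F.$$
This takes time $2^{o(k)}$.

Next embed $\Sigma$ in $\mathbb F_q$ for a prime $q\in[\nu,2\nu]$. Consider the hash functions
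$$a\mapsto\big((\xi a+\zeta)\bmod q\big)\bmod k^2,\qquad \xi\ne0.$$
There are at most $4\nu^2$ of them, and two distinct symbols collide under at most a $1/k^2$ fraction. So for every $A$ with $|A|\le k$, one of them is injective on $A$.

A member of $Y$ is specified by a hash function, a division of $\{0,\dots,k^2-1\}$ into $g$ consecutive and possibly empty intervals, and one member of $Y_0$ for each interval. It hashes a symbol and then applies the map of the interval in which the hash value lies.

Given a requirement $(A,f)$ with $|A|\le k$, choose a hash function injective on $A$, and intervals that each hold at most $g$ of the images. On each interval, choose a member of $Y_0$ that meets the induced requirement. The resulting map meets $(A,f)$. Since $g^2=k+O(\sqrt k)$,
$$|Y|\le4\nu^2(k^2+1)^g(3\ln F)^g\Big(\frac D{D-1}\Big)^{g^2}=\nu^2\Big(\frac D{D-1}\Big)^k2^{o(k)}.$$
Listing these maps takes time $2^{O(k)}\mathsf{poly}(\nu)$. ∎

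**Proof of Observation 2.4.** For fixed $j$, the indices $i$ with $r(i,j)=1$ form a possibly empty suffix of $\{0,\dots,j-1\}$. This gives monotonicity.

No finite edge skips a block, and every finite edge into block $b$ ends in $C_b$. So a usable path to $v_N$ visits each of $C_1,\dots,C_{B+1}$ at an index in the support of the schedule. Conversely, one index of the support from each of these sets gives a usable path. ∎

## B Omitted Proofs of Section 3

**Proof of Observation 3.1.** If $(j,\ell)$ covers position $i$ and $i\le i'\le j$, then $r_I(i'-1,j)\le r_I(i-1,j)\le\ell$. So the covered positions form an interval, which ends at $j$ unless it is empty.

If the edge $(v_a,v_j)$ is usable, the schedule contains the run $(j,r_I(a,j))$, which covers the positions $a+1,\dots,j$. Hence a usable path to $v_p$ or a later node covers $1,\dots,p$.

Conversely, suppose that these positions are covered but the last reachable node is $v_a$ with $a<p$. Some run $(j,\ell)$ contained in the schedule covers position $a+1$. Then $j>a$ and $r_I(a,j)\le\ell\le x_j$. So $v_j$ is reachable, a contradiction. ∎
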